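# How Many Behaviors Does a *Soft* Forward-Backward Model Contain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft forward-backward representations (Soft FB) optimize a general utility by searching over $d$-dimensional task embeddings. We ask how many different behaviors this search has to tell apart. For rewards bounded by $T$ times the temperature, $A$ actions and discount $\gamma$, the worst-case number of $\epsilon$-separated occupancy measures is

$$\left(\frac{\Theta(1)}{\epsilon\sqrt{1-\gamma}}\right)^{d}\,T^{(d-1)/2}\sqrt{\min(T,\log A)}.$$

The constants are absolute, and the number of states plays no role. The same quantity is the optimal number of utility evaluations at test time. It is attained by drawing half of the candidates as rewards and half as target successor features. Any search that chooses candidates from utility values alone needs order $T^{d-1}$ evaluations in the worst case. The forward map therefore gives a quadratic saving, even for utilities unrelated to the learned features.

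## 1 Introduction

Zero-shot reinforcement learning trains a family of policies once and selects from it when a task arrives. Bagatella et al. (2026) extend this approach to general utilities, that is, functions of the occupancy measure. Their method, Soft FB, learns a maximum entropy policy $\pi_z$ for each embedding $z\in\mathbb R^d$, then selects one by random shooting or the cross-entropy method (CEM). They prove that an exact, full-rank model contains a near-optimal policy for every differentiable utility. The family obtained at finite rank, and the cost of searching it, are not analyzed.

In this work, we count the behaviors in that family. Two policies can have almost the same successor features and still differ greatly under another utility, so the count must be made in total variation. The routine estimate uses a net of the embedding ball and has order $T^d$ at inverse temperature $T$. We know of no better published bound for general dynamics. The true exponent is $(d-1)/2$.

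Our contributions are the following:

- We determine the worst-case count jointly in dimension, temperature, accuracy, discount and number of actions, up to a factor $C^d$.
- We introduce *two-sided shooting*, a search that matches this count in every MDP.
- We prove that it is worst-case optimal, and that random shooting and CEM can be quadratically slower.

Sections 2 and 3 set up the question, Section 4 gives the algorithm and results, and Sections 5 and 6 discuss them. All proofs are in Appendix A.

## 2 Background

Let $(\mathcal S,\mathcal A,P,\mu_0,\gamma)$ be a reward-free MDP with a standard Borel state space and $2\le A<\infty$ actions. A policy $\pi$ has occupancy measure

$$\mathrm M^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t).$$

A utility $f$ is *1-Lipschitz* if $|f(\mathrm M)-f(\mathrm M')|\le\|\mathrm M-\mathrm M'\|_1$. This includes every *linear* utility $\langle \mathrm M,R\rangle$ with $|R|\le1$.

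Let $G\subset\mathbb R^d$ be a convex body with $0$ in its interior. We write $|G|$ for its volume, $G^\circ$ for its polar, $h_G$ for its support function, and $\|w\|_G=\inf\{\lambda>0:w\in\lambda G\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Soft Forward-Backward Representations at Finite Rank

In a finite MDP, the exact factorization $M^z=F_z^\top B$ forces $d\ge|\mathcal S|A$ (see Zheng et al., 2026). We keep the part of it that can hold at every rank: $F_z$ gives the exact successor features of $B$ (Touati et al., 2023). The policy equation of Soft FB is then the soft Bellman equation. With the usual unnormalized values, it reads

$$Q_z=\langle B,z\rangle+\gamma PV_z,\qquad V_z(s)=\log\frac1A\sum_a e^{Q_z(s,a)},\qquad \pi_z=\frac1A e^{Q_z-V_z}.\tag{1}$$

Here $B:\mathcal S\times\mathcal A\to\mathbb R^d$ is bounded and measurable, and its range spans $\mathbb R^d$. We write $\mathrm M^z=\mathrm M^{\pi_z}$.

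We measure an embedding by the size of its reward:

$$\|z\|_B=\sup_{s,a}|\langle B(s,a),z\rangle|,\qquad Z=\{z:\|z\|_B\le1\}.$$

This does not depend on the basis of the feature space. In the parameterization of Bagatella et al., every embedding with entropy coefficient at least $\lambda$ corresponds to a point of $TZ$, where $T=\sup\|B\|_2/\lambda$.

Let $\mathcal N(T,\epsilon)$ be the largest number of embeddings in $TZ$ whose occupancies are pairwise more than $\epsilon$ apart in $\|\cdot\|_1$.

**Remark 3.1.** With $\gamma=0$ and two actions, (1) is logistic regression, and $\mathcal N(T,\epsilon)$ is bounded independently of $T$ (Haussler, 1995). The growth in $T$ found below already occurs with two actions, so it is created by the dynamics.

## 4 Two-Sided Shooting

### 4.1 Core algorithm

The forward map and the entropy critic provide

$$\psi(z)=\int B\,d\mathrm M^z,\qquad \Psi(z)=(1-\gamma)\,\mathbb E_{\mu_0}V_z .$$

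The function $\Psi$ is convex, with gradient $\psi$ (Lemma A.1). Let $K$ be the closed convex hull of $\psi(\mathbb R^d)$, and set

$$L=K+2Z^\circ,\qquad \Phi=\Psi+2\|\cdot\|_B .$$

Since $K\subset Z^\circ$, we have $Z^\circ\subset L\subset3Z^\circ$. One round of the algorithm produces two candidates:

1. Draw $r\in\{T,T/2,T/4,\dots\}\cap[1,\infty)$ with probability proportional to $r^{(d-1)/2}$.
2. **Reward side.** Draw $y_1$ uniformly from $2rZ$.
3. **Feature side.** Draw $w$ uniformly from the shell
$$E_r=\{w:\ 1-3(\log A)/r\le\|w\|_L\le1+1/r\},$$
and let $y_2$ maximize $\langle w,y\rangle-\Phi(y)$ over $y\in2rZ$.

Step 3 solves a concave problem in $d$ variables, namely regularized maximum entropy imitation of a random feature target. No step looks at the utility, so candidates can be drawn in advance. At test time, we evaluate them and keep the best.

### 4.2 Guarantees

Write

$$N_\star=\frac{T^{(d-1)/2}\sqrt{\min(T,\log A)}}{(1-\gamma)^{d/2}\,\epsilon^{d}} .$$

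A *search* chooses embeddings in $\mathbb R^d$, possibly adaptively and at random, and returns one of them. For each chosen $z$, it observes $f(\mathrm M^z)$ with an arbitrary error of at most $\epsilon$, as it would from a learned measure model. It *succeeds* if the returned embedding has utility at least $\max_{z\in TZ}f(\mathrm M^z)-3\epsilon$.

**Theorem 4.1.** *Let $d\ge2$, $T\ge1$ and $0<\epsilon\le1$. In every MDP, and for every $z\in TZ$, one round produces a candidate $y$ with $\|\mathrm M^y-\mathrm M^z\|_1\le\epsilon$ with probability at least $c^d/N_\star$. Hence, for every 1-Lipschitz utility, $\lceil C^dN_\star\log(1/\beta)\rceil$ rounds succeed with probability at least $1-\beta$.*

The proof rests on a trade-off. A behavior produced by only a small set of rewards must be produced by a large set of feature targets.

**Theorem 4.2.** *Under the same assumptions, $\mathcal N(T,\epsilon)\le C^dN_\star$. Conversely, let $d\ge2$, $A\ge2$, $\gamma\ge1/2$ and $T\ge64$. There is an MDP with at most $A$ actions and state-only features in which $\mathcal N(T,\epsilon)\ge c^dN_\star$ for all $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is absolute.*

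In particular, no bound independent of the temperature holds, even for $d=2$. The next result turns the count into lower bounds on search.

**Theorem 4.3.** *Let $d\ge2$, $A\ge2$, $\gamma\ge1/2$ and $T\ge64$. Suppose that a search makes $q$ evaluations and succeeds with probability at least $1/2$ on every instance, with at most $A$ actions, of one of the following kinds.*

1. *The MDP and $B$ are known, $f$ is an unknown 1-Lipschitz utility, and $\epsilon\le\epsilon_0/8$. Then $q\ge c^dN_\star$.*
2. *The MDP and $B$ are known, $f$ is an unknown linear utility, and $\epsilon=1/400$. Then $q\ge c^d\big(T/(1-\gamma)\big)^{(d-1)/2}$.*
3. *$B$ and a linear $f$ are known, the dynamics are accessible only through the evaluations, and $\epsilon=1/400$. Then $q\ge c^d\big(T/(1-\gamma)\big)^{d-1}$.*

Part 1 shows that two-sided shooting is optimal. Part 2 shows that ordinary rewards already force its exponent. Part 3 covers random shooting and CEM, which do not consult the forward map when proposing candidates.

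The remaining case is $d=1$, which amounts to sweeping the temperature of one reward. Here the temperature needs no lower limit.

**Proposition 4.4.** *For every $z$ and $s$, the curve $(\pi_{tz}(\cdot|s))_{t\ge0}$ has $\ell_1$-length at most $2(\log A)/(1-\gamma)$. For $\epsilon\le1$, the ray $\{\mathrm M^{tz}:t\ge0\}$ contains at most $C(\log A)\log(4/\epsilon)/((1-\gamma)^2\epsilon)$ points that are pairwise more than $\epsilon$ apart.*

## 5 Related Works

**Search in Zero-shot Models.** Besides Bagatella et al. (2026), Sikchi et al. (2025) and Bendib et al. (2026) search the embedding spaces of pretrained models, and assess the cost empirically. Mutti et al. (2022) study how to compute a finite cover of the occupancies of a given policy class. We determine the size of such covers for the class produced by Soft FB.

**Entropy Regularization.** Lemma A.1 is standard maximum causal entropy duality (Ziebart et al., 2010), proved here for completeness. Norm-penalized feature matching goes back to Dudík et al. (2007). Müller and Cayci (2024) identify the temperature path with the natural policy gradient flow. Proposition 4.4 combines that fact with a continuous version of the regret bound of Agarwal et al. (2021).

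**Convex Geometry.** The use of the Mahler volume to hit small caps through the polar body is due to Arya et al. (2012). Naszódi et al. (2020) sample from a mixture of a primal and a polar measure, and their argument is the closest antecedent of Theorem 4.1. Transferring that idea to $\Psi$ gives order $T^{d/2}$. The sharp exponent also requires confining the polar sets to a thin shell, which we obtain from the bound on the entropy.

Lower bounds for convex approximation do not give separation in total variation, as Remark 3.1 illustrates. We therefore build an MDP from the classical Fourier expansion of $|\cos|$. The correlation argument in Theorem 4.3(2) is the statistical-query argument of Blum et al. (1994).

## 6 Conclusion

In the worst case, a rank-$d$ Soft FB model contains order $T^{(d-1)/2}$ behaviors. They can be searched at that cost, provided the search uses the model's knowledge of the dynamics when choosing candidates.

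**Limitations and Future Work.** We assume finitely many actions and exact successor features. We count utility evaluations, and not the work of drawing candidates. The guarantees compare with the best policy in the family, which need not be the best policy overall. The constants are not optimized, and we ran no experiments. Whether feature-side candidates help with learned networks remains to be tested.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Arya, da Fonseca, Mount (2012). Optimal area-sensitive bounds for polytope approximation. *SoCG*; arXiv:2306.15648.
- Bagatella, Rupf, Martius, Krause (2026). Soft forward-backward representations for zero-shot reinforcement learning with general utilities. arXiv:2602.06769.
- Bendib, Perrin-Gilbert, Sigaud (2026). Behavioral foundation models for quality diversity. arXiv:2609.35615.
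- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Bourgain, Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*
- Dudík, Phillips, Schapire (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *JCTA*.
- Müller, Cayci (2024). Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.
- Mutti, Del Col, Restelli (2022). Reward-free policy space compression for reinforcement learning. *AISTATS*.
- Naszódi, Nazarov, Ryabogin (2020). Fine approximation of convex bodies by polytopes. *Amer. J. Math.*; arXiv:1705.01867.
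- Sikchi et al. (2025). Fast adaptation with behavioral foundation models. arXiv:2504.07896.
- Touati, Rapin, Ollivier (2023). Does zero-shot reinforcement learning exist? *ICLR*.
- Vaaler (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.*
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zheng, Jayanth, Eysenbach (2026). Can we really learn one representation to optimize all rewards? arXiv:2602.11399.
- Ziebart, Bagnell, Dey (2010). Modeling interaction via the principle of maximum causal entropy. *ICML*.

## A Theoretical results and proofs

We use three published results.

- **Volume products.** If $G,Z\subset\mathbb R^d$ are convex bodies with $0$ in their interiors and $Z=-Z$, then $|G||G^\circ|\ge c^d|Z||Z^\circ|$. This combines the Bourgain–Milman and Blaschke–Santaló inequalities (Naszódi et al., 2020, Section 10, Facts 2 and 3).
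- **Uniform convergence.** For $J$ independent samples and a class of sets of VC dimension $v\ge1$, the expected largest gap between empirical and true probabilities is at most $C\sqrt{v/J}$ (Vershynin, 2018, Section 8.3).
- **Cube sections.** Every $n$-dimensional central section of $[-1,1]^J$ has volume at least $2^n$ (Vaaler, 1979).

### A.1 Upper bounds

**Lemma A.1.** *For all $y,z\in\mathbb R^d$,*

$$h_K(z)-\log A\le\Psi(z)\le\langle\psi(z),z\rangle\le h_K(z),\tag{2}$$

$$\Psi(y)-\Psi(z)-\langle\psi(z),y-z\rangle\ge\tfrac{1-\gamma}2\|\mathrm M^y-\mathrm M^z\|_1^2.\tag{3}$$

*Proof.* By (1), $\log(A\pi_z)=\langle B,z\rangle+\gamma PV_z-V_z$. Integrating against $\mathrm M^y$ telescopes the last two terms:

$$\int\log(A\pi_z)\,d\mathrm M^y=\langle\psi(y),z\rangle-\Psi(z).$$

The left side is at most $\log A$. For $y=z$ it is an average of KL divergences, so it is nonnegative. This gives (2).

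By the same identity, the left side of (3) equals

$$\int\log(\pi_z/\pi_y)\,d\mathrm M^z=(1-\gamma)\sum_i\gamma^i\kappa_i,\qquad \kappa_i=\mathbb E_{\pi_z}\mathrm{KL}\big(\pi_z(\cdot|s_i)\,\|\,\pi_y(\cdot|s_i)\big).$$

Convexity, data processing and the chain rule give

$$\mathrm{KL}(\mathrm M^z\|\mathrm M^y)\le(1-\gamma)\sum_t\gamma^t\sum_{i\le t}\kappa_i=\sum_i\gamma^i\kappa_i.$$

Pinsker's inequality yields (3). ∎

By (3), $\Psi$ is convex and $z\mapsto\mathrm M^z$ is continuous, so $\psi=\nabla\Psi$. Also $\Psi(0)=0$.

**Proof of Theorem 4.1.** Fix $z\in TZ$. Let $r$ be the smallest radius in Step 1 with $r\ge\|z\|_B$. Then $\|z\|_B>r/2$ or $r<2$. This radius is drawn with probability at least $\frac14(r/T)^{(d-1)/2}$, and we condition on it.

Choose $\zeta\in Z^\circ$ with $\langle\zeta,z\rangle=\|z\|_B$, so that $g=\psi(z)+2\zeta$ is a subgradient of $\Phi$ at $z$. Put $\delta=(1-\gamma)\epsilon^2/2$ and

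$$D(e)=\Phi(z+e)-\Phi(z)-\langle g,e\rangle,\qquad G=\{e:\ D(e)\le\delta,\ z+e\in2rZ\}.$$

The set $G$ is a convex body with $0$ in its interior. Since $D(y-z)$ dominates the left side of (3), every $y\in z+G$ satisfies $\|\mathrm M^y-\mathrm M^z\|_1\le\epsilon$. The candidate $y_1$ lies in $z+G$ with probability

$$p_1=\frac{|G|}{(2r)^d|Z|}.$$

*Targets that lead to $z+G$.* Let $v\in\frac\delta2G^\circ$ and $w=g+v$. If $z+e\in2rZ$, convexity gives $\delta e/\max(\delta,D(e))\in G$. Hence

$$\langle v,e\rangle\le\tfrac12\max(\delta,D(e)).\tag{4}$$

Moving from $z$ to $z+e$ changes the objective of Step 3 by $\langle v,e\rangle-D(e)$. By (4), this is negative whenever $D(e)>\delta$. So the target $w$ yields $y_2\in z+G$.

*These targets lie in the shell.* Let $\|e\|_B=r$. Then $z+e\in2rZ$ and $h_L(e)\ge r$. All subgradients of $\Phi$ lie in $L$, so (4) gives

$$\langle w,e\rangle\le\delta+\Phi(z+e)-\Phi(z)\le\delta+h_L(e)\le(1+1/r)\,h_L(e).$$

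Thus $\|w\|_L\le1+1/r$.

If $r<2$, the inner constraint of $E_r$ is vacuous, because $3\log2>2$. Otherwise $h_L(z)\ge\|z\|_B>r/2$. By (2),

$$D(-z)=\langle\psi(z),z\rangle-\Psi(z)\le\log A,\qquad \langle g,z\rangle\ge h_L(z)-\log A.$$

Since $\delta\le\log A$, taking $e=-z$ in (4) gives $\langle v,z\rangle\ge-\frac12\log A$. Therefore

$$\|w\|_L\ge\frac{\langle w,z\rangle}{h_L(z)}\ge1-\frac{3\log A}{r}.$$

We conclude that $y_2\in z+G$ with probability $p_2\ge(\delta/2)^d|G^\circ|/|E_r|$.

*Combining the two sides.* The shell lies between two dilates of $L\subset3Z^\circ$, so

$$|E_r|\le|L|\min\Big(2^d,\ d\,2^{d-1}\frac{1+3\log A}r\Big)\le C^d|Z^\circ|\,\frac{\min(T,\log A)}r.$$

The volume product inequality now gives

$$\max(p_1,p_2)\ge\sqrt{p_1p_2}\ge\frac{c^d\,\delta^{d/2}}{r^{(d-1)/2}\sqrt{\min(T,\log A)}}.$$

Multiplying by the probability of $r$ proves the first claim.

For the second claim, let $z$ maximize the utility over $TZ$. With probability at least $1-\beta$, some candidate has utility within $\epsilon$ of that maximum. Selecting by the observed values loses at most $2\epsilon$ more. ∎

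**Proof of the upper bound in Theorem 4.2.** The closed balls of radius $\epsilon/2$ around separated occupancies are disjoint. A round hits at most two of them, and hits each with probability at least $c^d/(2^dN_\star)$. Taking expectations bounds their number. ∎

### A.2 An MDP with many behaviors

Let $n=d-1$ and $H=\gamma/(1-\gamma)$. Since $\gamma\ge1/2$, we have $H\ge\frac1{2(1-\gamma)}\ge1$.

**Lemma A.2.** *For $0<\eta\le1/4$, there are $u_1,\dots,u_J\in\mathbb R^n$ with the following properties.*

*(a) For every unit vector $v$ and interval $I$, the fraction of $j$ with $\langle u_j,v\rangle\in I$ is within $\eta$ of the standard Gaussian measure of $I$. In particular, $|\langle u_j,v\rangle|>\eta$ for all but a $2\eta$ fraction of $j$.*

*(b) The body $X=\{x:\max_j|\langle u_j,x\rangle|\le1\}$ has at least the volume of a Euclidean ball of radius $c\eta$. Hence, for every $\sigma>0$, it contains at least $(c\eta/\sigma)^n$ points at mutual distance at least $\sigma$.*

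*Proof.* Draw $J=\lceil Cn/\eta^2\rceil$ standard Gaussian vectors. Half-spaces have VC dimension $n+1$, so (a) holds with probability at least $3/4$. With probability at least $1/2$, $\sum_j\|u_j\|_2^2\le2nJ$. Fix an outcome with both properties.

The matrix $U$ with rows $u_j$ has rank $n$ by (a), and $UX$ is a central section of $[-1,1]^J$. By Vaaler's theorem and the AM–GM inequality,

$$|X|\ge2^n\det(U^\top U)^{-1/2}\ge2^n(2J)^{-n/2}.$$

The unit ball has volume at most $(2\pi e/n)^{n/2}$, which gives the volume claim. The $\sigma$-balls around a maximal separated set cover $X$, which gives the count. ∎

**Construction.** Fix such vectors, and put

$$m=\lfloor\sqrt{HT}/4\rfloor\ge2,\qquad b=\lfloor\min(T,\log_2A)\rfloor.$$

Actions are strings $a\in\{\pm1\}^b$. Every state records the path by which it was first reached. Features are zero unless specified. With probability $1/2$ each, the initial state is a uniformly random *probe* or the *counter*.

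- **Probes.** A probe is a triple $(j,k,\theta)$ with $1\le j\le J$, $k\in\{m+1,\dots,2m\}$ and $\theta\in\{0,\pi/2\}$. Action $a$ leads to a *fork* with angle $\tau\in[0,2\pi)$, drawn with density
$$\tfrac1{2\pi}\big(1+(-1)^{k+1}a_1\cos(2k\tau-\theta)\big).$$
At the fork, action $a'$ leads to an absorbing state with feature $a_1'\,(u_j\sin\tau,\ \cos\tau)$.
- **Counter.** In each of the first $\ell=\lceil H\rceil$ steps, action $a$ leads to a state with feature $\big(0,\dots,0,\frac1T\sum_ia_i\big)$. The next state is absorbing.

We consider embeddings $z=t(x,1)$ with $x\in X$ and $t\in[T/4,T/2]$. All of them lie in $TZ$. The probes will detect $x$, and the counter will detect $t$.

Let $\phi_j(x)=\arctan\langle u_j,x\rangle\in[-\pi/4,\pi/4]$, and define a function on probes by

$$\chi_x(j,k,\theta)=\cos(2k\phi_j(x)-\theta).$$

For any embedding $z$, let $\bar a_z$ be the mean of $a_1$ under $\pi_z$, as a function of the probe.

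**Lemma A.3.** *For $z=t(x,1)$ as above, $\bar a_z=\tanh(\alpha\chi_x)$, where $\alpha=\alpha(j,k,z)\in[1/20,3]$ does not depend on $\theta$.*

*Proof.* Let $\rho=t\sqrt{1+\langle u_j,x\rangle^2}\in[T/4,T/\sqrt2]$. By (1), a fork has value $\log\cosh\big(H\rho\cos(\tau-\phi_j(x))\big)$. Shifting $\tau$ by $\phi_j(x)$ and using evenness, we find that $Q_z$ at the probe is a constant plus $a_1\alpha\chi_x$, where

$$\alpha=\frac{\gamma(-1)^{k+1}}{2\pi}\int_0^{2\pi}\log\cosh(H\rho\cos\tau)\cos(2k\tau)\,d\tau.$$

This gives the formula for $\bar a_z$.

Write $\log\cosh y=|y|-\log2+\log(1+e^{-2|y|})$. The constant contributes nothing to the integral, and

$$\frac1{2\pi}\int_0^{2\pi}|\cos\tau|\cos(2k\tau)\,d\tau=\frac{2(-1)^{k+1}}{\pi(4k^2-1)}.$$

Therefore

$$\left|\frac\alpha\gamma-\frac{2H\rho}{\pi(4k^2-1)}\right|\le\frac2\pi\int_0^{\pi/2}e^{-2H\rho\sin\tau}d\tau\le\frac1{2H\rho}\le\frac1{32}.$$

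Since $3HT/16\le4k^2-1\le HT$, the main term lies in $[1/(2\pi),\,2.5]$. As $1/2\le\gamma<1$, the bounds on $\alpha$ follow. ∎

We need two facts about averaging over $k$. For $0<|\Delta|\le\pi/2$,

$$\Gamma(\Delta):=\big|\mathbb E_ke^{2\mathrm ik\Delta}\big|=\frac{|\sin m\Delta|}{m|\sin\Delta|}\le\frac\pi{2m|\Delta|},\tag{5}$$

$$\mathbb E_k\big|e^{2\mathrm ik\Delta}-1\big|\ge c\min(1,m|\Delta|).\tag{6}$$

Equation (5) is a geometric sum. If $m|\Delta|\le\pi/4$, then (6) follows from $|\sin k\Delta|\ge2k|\Delta|/\pi$. Otherwise, the left side of (6) is at least $1-\Gamma(\Delta)\ge1-\cos(\pi/8)$. Indeed, $\Gamma(\pi/(4m))\le\cos(\pi/8)$, $\Gamma$ decreases on $(0,\pi/m]$, and $\Gamma\le1/2$ on $[\pi/m,\pi/2]$.

**Lemma A.4.** *For $z=t(x,1)$ and $z'=t'(x',1)$ as above,*

$$\|\mathrm M^z-\mathrm M^{z'}\|_1\ge c\min\Big(1,\ \eta m\|x-x'\|_2+\sqrt{bH}\,\frac{|t-t'|}T\Big).$$

*Proof.* Every state-action pair on a trajectory from a probe determines that probe and the bit $a_1$ played there. Hence

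$$\|\mathrm M^z-\mathrm M^{z'}\|_1\ge\tfrac12\mathbb E|\bar a_z-\bar a_{z'}|\ge c\,\mathbb E|\alpha\chi_x-\alpha'\chi_{x'}|,$$

where $\mathbb E$ averages over probes. The second step uses that $\tanh'$ is bounded below on $[-3,3]$.

Put $\Delta_j=\phi_j(x)-\phi_j(x')$. As $\theta$ takes its two values, $\alpha\chi_x-\alpha'\chi_{x'}$ gives the real and imaginary parts of

$$\alpha e^{2\mathrm ik\phi_j(x)}-\alpha'e^{2\mathrm ik\phi_j(x')}.$$

This number has modulus at least $\sqrt{\alpha\alpha'}\,|e^{2\mathrm ik\Delta_j}-1|$. Since $\arctan'\ge1/2$ on $[-1,1]$, Lemma A.2(a) gives

$$|\Delta_j|\ge\tfrac\eta2\|x-x'\|_2\quad\text{for all but a }2\eta\text{ fraction of }j.\tag{7}$$

With (6), the distance is at least $c\min(1,\eta m\|x-x'\|_2)$.

In the counter, the value of a state is its own reward plus a quantity depending only on its depth and on $z$. So the first $N=b\ell$ bits are independent, each with mean $\tanh(\gamma t/T)$. The states that record all of them have occupancy $\gamma^\ell/2\ge1/8$.

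The probabilities $p,p'$ of a positive bit under $z,z'$ lie in $[1/2,3/4]$, and $|p-p'|\ge c|t-t'|/T$. Say $p\le p'$. For $u\in[p,\min(p',p+N^{-1/2})]$, Stirling's formula gives

$$\frac d{du}\Pr\big(\mathrm{Bin}(N,u)\ge\lceil Np\rceil\big)=N\Pr\big(\mathrm{Bin}(N-1,u)=\lceil Np\rceil-1\big)\ge c\sqrt N.$$

Thus the distance is also at least $c\min(1,\sqrt{bH}\,|t-t'|/T)$. Averaging the two bounds proves the lemma. ∎

**Proof of the lower bound in Theorem 4.2.** Take $\eta=1/4$. Choose points of $X$ separated by $C\epsilon/m$, and values of $t$ separated by $C\epsilon T/\sqrt{bH}$. By Lemma A.4, for large $C$ and small $\epsilon_0$, the resulting occupancies are pairwise more than $\epsilon$ apart. Their number is at least

$$(cm/\epsilon)^{d-1}\cdot c\sqrt{bH}/\epsilon\ \ge\ c^dN_\star.\qquad∎$$

### A.3 Lower bounds on search

**Proof of Theorem 4.3.** In each part, we give a random instance with two properties:

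- The best utility over $TZ$ always exceeds $4\epsilon$.
- For every fixed $z\in\mathbb R^d$, $\Pr(|f(\mathrm M^z)|>\epsilon)\le p$.

Let the evaluator answer $0$ whenever $|f(\mathrm M^z)|\le\epsilon$. Fix the randomness of the search, and consider its $q$ choices when all answers are $0$. With probability at least $1-qp$, all these answers are indeed $0$, and the search fails. Hence $q\ge1/(2p)$.

*Part 1.* In the MDP of Theorem 4.2, draw $z^*$ uniformly from a largest $8\epsilon$-separated family. Let $f(\mathrm M)=(5\epsilon-\|\mathrm M-\mathrm M^{z^*}\|_1)_+$. We may take $p=1/\mathcal N(T,8\epsilon)$.

*Part 2.* Use the construction with $\eta=\epsilon^2$. Draw $x$ uniformly from a subset of $X$ that is $1/(m\eta^2)$-separated and has at least $(cm\eta^3)^n$ points.

On every state-action pair of a trajectory from a probe, let the test reward be $a_1\chi_x$, where $a_1$ is the bit played at the probe. On the counter, let it be zero. The resulting linear utility satisfies $f_x(\mathrm M^z)=\frac12\mathbb E[\bar a_z\chi_x]$ for every $z$. At $z=\frac T2(x,1)$, Lemma A.3 and the concavity of $\tanh$ on $[0,\infty)$ give

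$$f_x(\mathrm M^z)\ge\tfrac12\tanh(1/20)\,\mathbb E\chi_x^2=\tfrac14\tanh(1/20)>4\epsilon.$$

For distinct $x,x'$ in the set, (5) and (7) give

$$|\mathbb E\chi_x\chi_{x'}|=\tfrac12|\mathbb E\cos(2k\Delta_j)|\le\tfrac12(2\eta+\pi\eta)\le3\epsilon^2.$$

Fix $z$, and suppose that $|f_x(\mathrm M^z)|>\epsilon$ for $\nu$ of the points. Summing over them with suitable signs and applying Cauchy–Schwarz,

$$2\epsilon\nu\le\mathbb E\Big[\bar a_z\sum_x\pm\chi_x\Big]\le\sqrt{\nu+3\epsilon^2\nu^2}.$$

Thus $\nu\le\epsilon^{-2}$, and we may take $p=\epsilon^{-2}(cm\eta^3)^{-n}$.

*Part 3.* Apply Lemma A.2 with $\eta=\epsilon/4$, and use a different MDP with actions $a=\pm1$. The initial state $j$ is uniform in $\{1,\dots,J\}$. For every $j$, $a$ and $\lambda\in[-2,2]$, there is an absorbing state with feature $a(u_j,\lambda)$ and test reward $a$. Initial states have zero feature and zero reward. This fixes $B$ and $f$.

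Draw $x$ uniformly from $X$. In state $j$, action $a$ leads to the absorbing state $(j,a,\lambda)$ with $\lambda=1/(HT)-\langle u_j,x\rangle$. For $z=(\bar z,z_d)$, equation (1) gives

$$f(\mathrm M^z)=\gamma\,\mathbb E_j\tanh\big(\langle u_j,v\rangle+z_d/T\big),\qquad v=H(\bar z-z_dx).$$

The embedding $\frac T3(x,1)$ lies in $TZ$ and has utility $\gamma\tanh(1/3)>4\epsilon$.

Suppose $v\ne0$, and let $\xi$ be standard normal. Since $\tanh$ is monotone with range of length $2$, Lemma A.2(a) gives

$$|f(\mathrm M^z)|\le2\eta+\big|\mathbb E\tanh(\|v\|_2\,\xi+z_d/T)\big|\le\frac\epsilon2+\frac{|z_d|}{T\|v\|_2}.$$

For the last step, the expectation vanishes at $z_d=0$, and its derivative in $z_d/T$ is at most $2/(\sqrt{2\pi}\,\|v\|_2)$.

So $|f(\mathrm M^z)|>\epsilon$ requires $z_d\neq0$ and $\|x-\bar z/z_d\|_2\le2/(\epsilon HT)$. The same conclusion is immediate when $v=0$. By Lemma A.2(b), we may take $p=(C/(HT))^{d-1}$. ∎

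### A.4 Temperature sweeps

**Proof of Proposition 4.4.** Let $V^*$ be the optimal unregularized value for the reward $\langle B,z\rangle$. Let dots denote derivatives in $t$ along the ray $tz$. They exist by the implicit function theorem in the supremum norm, because $I-\gamma P^\pi$ is invertible.

Differentiating (1) shows that $\dot V$ and $\dot Q$ are the unregularized values of $\pi=\pi_{tz}$, and that $\dot\pi=\pi(\dot Q-\dot V)$. Put $W_t=V^*-\dot V\ge0$. Since $\dot Q(s,a)\le V^*(s)$,

$$\|\dot\pi(\cdot|s)\|_1=2\sum_a\pi(a|s)\big(\dot Q(s,a)-\dot V(s)\big)_+\le2W_t(s).$$

A log-mean-exp is at least the maximum minus $\log A$. Therefore

$$\int_0^tW_u\,du=tV^*-V_{tz}\le\frac{\log A}{1-\gamma},$$

which proves the length bound.

For the count, truncate the series defining $\mathrm M^{tz}$ after $k=\lceil\log(4/\epsilon)/(1-\gamma)\rceil$ terms. The discarded mass is at most $\epsilon/4$, so separated points remain more than $\epsilon/2$ apart.

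The Bellman inequality for $V^*$ gives $\gamma P^\pi W_t\le W_t$. By the product rule, the truncated curve has speed at most

$$\sum_{i<k}\gamma^i\,\mathbb E_\pi\|\dot\pi(\cdot|s_i)\|_1\le2\sum_{i<k}\gamma^i\,\mathbb E_\pi W_t(s_i)\le2k\,\mathbb E_{\mu_0}W_t.$$

Its length is therefore at most $2k(\log A)/(1-\gamma)$, and it contains at most $1+4k(\log A)/((1-\gamma)\epsilon)$ such points. ∎
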